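# Learning Hierarchical Sparse Models: A Computational Separation Between Greedy Selection and Convex Penalized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical sparsity is often imposed so that a dictionary too large to list can be searched from its root. We show, in two random models, that convex penalized least squares cannot exploit the hierarchy efficiently. The features form a binary tree of depth $k$, the coefficients are $\pm1/\sqrt k$ on a random root-to-leaf path, and the noise is Gaussian with fixed variance. Forward selection finds the path from $O(k\log k)$ samples by reading $2k$ features.

For Gaussian features and any convex penalty, a solver that is correct on all inputs must typically read $2^{\Omega(k)}$ features to improve by a constant on the in-sample error of simply rescaling the response. More samples do not help. For interaction features and $k\le n\le\exp(k^c)$ samples, where $c>0$ is an absolute constant, no penalty with a semidefinite representation of size $\exp(k^c)$ achieves such an improvement. Both results are unconditional. If learning parity with noise is hard, the second extends, for polynomial sample sizes, to every convex penalty whose estimator is computable in polynomial time.

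## 1 Introduction

Sparse group models express prior knowledge about which features can be selected together. Wang et al. (2023) formulate them as cardinality-constrained programs and study a convex Boolean relaxation. Their exactness theory concerns disjoint groups, but their formulation also admits hierarchical groups, under which selecting a feature requires selecting the groups of its ancestors.

Hierarchy matters most for exponentially large dictionaries, such as those of high-order interactions, where its purpose is largely computational. The objective of Wang et al. depends on the dictionary only through an $n\times n$ kernel matrix. This suggests solving it by generating features as needed, or by describing the feasible kernel matrices compactly. More generally, one can ask whether *any* convex regularizer can use a hierarchy as efficiently as forward selection does.

We answer this negatively for least squares and in-sample prediction error. Our **contributions** are as follows.

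1) For Gaussian features and arbitrary coefficients along a path, a correct convex solver that reads $Q$ features can exploit only the top $O(\log Q)$ levels of the tree, up to any fixed error tolerance (Theorem 3.1). A Lasso on those levels, with scalar shrinkage of its residual, matches this bound.

2) For interaction features, the whole input has polynomial size. With coefficients of equal magnitude and $k\le n\le\exp(k^c)$, we prove that scalar shrinkage is asymptotically optimal among all penalties of semidefinite size at most $\exp(k^c)$, even those tailored to the design (Theorem 3.2). Hence no compact Boolean relaxation is exact when $k$ and the ridge parameter are $o(n)$ (Corollary 3.3).

3) In the same model with polynomially many samples, the error bound holds for all polynomial-time convex penalties if learning parity with noise is hard (Theorem 3.4).

Greedy selection solves these problems quickly, and the exponentially large Boolean relaxation solves them with polynomially many samples. The obstruction appears only when convexity and efficiency are required together.

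### 1.1 Related Works

Boolean relaxation for sparse learning is due to Pilanci et al. (2015). Hierarchical convex penalties were developed by Zhao et al. (2009), Jenatton et al. (2011) and Bien et al. (2013). Closest to our question is hierarchical kernel learning (Bach, 2009), which uses an active-set method to solve a convex problem over exponentially many kernels. Song et al. (2026) show, for one such formulation, that the scores used to admit features decay exponentially with depth. Our bounds cover every penalty and every admission rule.

Greedy search through a hierarchy of interactions goes back at least to Friedman (1991). Our interaction signals are the staircase functions of Abbe et al. (2021). Abbe et al. (2022) separate gradient-trained networks from kernel methods on such functions. Kernel ridge regression uses a quadratic penalty, whereas Theorem 3.2 allows any small semidefinite program. Our Gaussian model is a random tree code, and the idea that an uninformative stretch forces exponential search is classical in sequential decoding (Jacobs & Berlekamp, 1967).

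Oymak et al. (2015) and Celentano & Montanari (2022) prove statistical limitations of convex penalties that do not depend on their cost. Chandrasekaran & Jordan (2013) trade the size of particular relaxations against sample size. Lower bounds for general relaxations of constraint satisfaction problems appear in Lee et al. (2015), Brown-Cohen & Raghavendra (2020) and Kothari & Lin (2026).

The preprint arXiv:2612.35578 obtains exponential size bounds from bounded independence. Its Theorem 3.4 approximates a noise-smoothed positive semidefinite (PSD) function by a low-degree PSD polynomial. Lemmas D.1 and D.2 below are versions of that method. We prove them for completeness and claim no novelty for them. Our contribution is the sharp error bound for convex estimators on a problem that is computationally easy.

## 2 Convex Regularization for Hierarchical Sparse Group Models

Section 2.1 introduces the model, Section 2.2 defines convex estimators and their cost, and Section 2.3 gives the benchmarks. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_n=\|v\|/\sqrt n$. The noise level $\gamma>0$ is fixed, and constants $C$ may depend on it. All maps are assumed measurable.

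### 2.1 The Hierarchical Model and Its Boolean Relaxation

Features are indexed by binary strings $a$ of length $1,\dots,k$, and $X_a\in\mathbb R^n$ is the corresponding column of the design $X$. Fix $w\in\mathbb R^k$ with $\|w\|=1$. For a uniformly random leaf $J\in\{0,1\}^k$, we observe
$$y=f+\gamma\xi,\qquad f=\sum_{t=1}^k w_tX_{J_{\le t}},\qquad \xi\sim\mathcal N(0,I_n),$$
where $X,J,\xi$ are independent. The weights are *flat* if $|w_t|=1/\sqrt k$ for all $t$. We consider two designs.

* **Random Ensemble I.** All entries of $X$ are independent $\mathcal N(0,1)$.
* **Random Ensemble II.** Sample $i$ has $2k$ independent uniform signs $x_{i,t,0},x_{i,t,1}$, $t\le k$. The features are the interactions $(X_a)_i=\prod_{t\le|a|}x_{i,t,a_t}$.

Let the group $g_a$ consist of $a$ and its descendants. The true support has at most $k$ features and meets at most $k$ groups. With $D(u)=\operatorname{diag}(u)$, the relaxation of Wang et al. (2023) is
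$$\min_{(u,z)\in\Omega}\ y^\top\Big(I+\tfrac1\rho XD(u)X^\top\Big)^{-1}y.\tag{1}$$
Here $\Omega$ requires that the entries of $u$ and $z$ lie in $[0,1]$, that each vector sum to at most $k$, and that $u_{a'}\le z_a$ for $a'\in g_a$.

### 2.2 Convex Estimators and Their Cost

A *penalty* is a closed convex function $R_X:\mathbb R^n\to[0,\infty]$ with $R_X(0)=0$. It may depend arbitrarily on $X,w,\gamma$, but not on $y$ or $J$. Its *estimator* is the fitted vector
$$\Phi_X(y)=\arg\min_v\ \tfrac12\|y-v\|^2+R_X(v).$$
This map is $1$-Lipschitz in $y$ (Moreau, 1965).

A penalty on coefficients takes this form after minimizing over the coefficients that give the fit $v$. For example, (1) corresponds to
$$R_X(v)=\frac\rho2\min\Big\{\sum_a\beta_a^2/u_a:\ X\beta=v,\ (u,z)\in\Omega\Big\}.\tag{2}$$

**Features read.** A *solver with tolerance $\varepsilon$* receives $y$ and reads columns of $X$ adaptively, with unlimited computation and optional randomness. Whenever it halts, on any input, its output $\hat v$ must satisfy $\|\hat v-\Phi_X(y)\|_n\le\varepsilon$. Active-set methods with a valid stopping criterion are examples.

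**Semidefinite size.** A convex set has *size* at most $N$ if it is a coordinate projection of $\{p\in\mathcal A:\mathcal M(p)\succeq0\}$. Here $\mathcal A$ is an affine space and $\mathcal M$ is an affine map into symmetric $N\times N$ matrices. The size of a function is that of its epigraph. Linear and second-order cone programs are special cases.

### 2.3 Benchmarks

*Forward selection* starts at the root and repeatedly moves to the child $a$ with the larger $|X_a^\top y|$. It then fits least squares on the resulting path. It reads $2k$ columns and uses $O(nk^2)$ arithmetic operations.

**Proposition 2.1.** *The following hold in both ensembles.*

1. *If $n\ge C\log(4k/\delta)/\min_tw_t^2$, forward selection finds $J$ with probability at least $1-\delta$. The least-squares fit $\hat v$ on the true path has $\mathbb E\|\hat v-f\|_n^2\le\gamma^2k/n$.*
2. *With $\rho=k\sqrt n$, the relaxation (1) has $\mathbb E\|\Phi_X(y)-f\|_n^2\le Ck/\sqrt n$.*

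The proof is in Section A of the supplementary materials. The last benchmark is *scalar shrinkage*, $y/(1+\gamma^2)$, which ignores $X$. It is the estimator of the penalty $\gamma^2\|v\|^2/2$, and its root mean squared error is
$$s_0=\gamma/\sqrt{1+\gamma^2}.$$

## 3 Lower Bounds on Ensembles of Random Instances

### 3.1 Random Ensemble I

For an integer $0\le D\le k$, let
$$\tau_D^2=\sum_{t>D}w_t^2,\qquad s_D=\frac{\gamma\tau_D}{\sqrt{\gamma^2+\tau_D^2}}.$$
Thus $s_D$ is the error from learning the top $D$ levels perfectly and applying scalar shrinkage to the rest.

**Theorem 3.1.** *Consider Random Ensemble I with arbitrary weights, and let $1\le D\le k$.*

1. *Let $\delta\in(0,1)$ and $n,Q\ge1$. For every penalty and every solver with tolerance $\delta/8$, the probability that the solver halts after at most $Q$ reads with $\|\hat v-f\|_n\le s_D-\delta$ is at most*
$$\Big(6Q\,2^{-\delta^2D/65}+2e^{-\delta^2n/7}\Big)^{1/2}.$$
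2. *Some penalty that depends on fewer than $2^{D+1}$ fixed columns satisfies*
$$\mathbb E\|\Phi_X(y)-f\|_n\le s_D+C(D^2/n)^{1/4}.$$

For flat weights, $D=\lfloor\delta k\rfloor$ gives $s_D\ge s_0-\delta$. Improving on scalar shrinkage by $2\delta$ therefore takes $2^{\Omega(\delta^3k)}$ reads, however large $n$ is.

The proof, in Section B, merges two typical instances into one design on which a fast solver would contradict the Lipschitz property.

### 3.2 Random Ensemble II

Here $2nk$ bits specify the whole design, so we measure the size of the program instead of the number of reads.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Consider Random Ensemble II with flat weights, $k\ge k_0(\gamma)$ and $k\le n\le\exp(k^c)$. Take any family of at most $\exp(k^c)$ penalties, each of size at most $\exp(k^c)$. With probability at least $1-\exp(-k^c)$, all their estimators satisfy*
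$$\|\Phi_X(y)-f\|_n\ge\frac{\gamma}{\sqrt{1+\gamma^2}}-k^{-c}.$$

Scalar shrinkage attains the leading constant. The bound holds for the whole family at once, so the penalty and its tuning parameters may be selected from the family after seeing $y$. Within the size limit, it covers kernel ridge regression, multiple kernel learning, Lasso and overlapping group penalties on arbitrary dictionaries, and norms defined by sum-of-squares programs.

To apply this to (1), replace its set of kernel matrices by a compact convex set $\mathcal K_X$ of PSD matrices. Let $S$ be the true path. Call the relaxation *exact* if $X_SX_S^\top$ belongs to $\mathcal K_X$ and minimizes $y^\top(I+K/\rho)^{-1}y$ over it.

**Corollary 3.3.** *In the setting of Theorem 3.2, suppose that $k+\rho=o(n)$ and that $\mathcal K_X$ has size at most $\exp(k^c)-n-1$. Then the probability of exactness tends to $0$ as $k\to\infty$.*

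Our last result needs no semidefinite representation. It uses the standard *learning parity with noise (LPN) assumption*. For each fixed $\eta\in(0,1/2)$, polynomial-size circuits have vanishing advantage in distinguishing polynomially many samples $(a_i,\langle a_i,\theta\rangle+e_i)$ from uniform ones. Here $\theta,a_i\in\mathbb F_2^L$ are independent and uniform, the $e_i$ are independent Bernoulli$(\eta)$, and $L\to\infty$.

**Theorem 3.4.** *Assume LPN. Consider Random Ensemble II with flat weights and $k\le n\le k^{O(1)}$. Suppose that polynomial-size circuits compute the estimator of a penalty to accuracy $o(1)$ in $\|\cdot\|_n$, on all inputs of polynomial bit length. Then, for every fixed $\delta>0$,*
$$\Pr\big[\|\Phi_X(y)-f\|_n\le s_0-\delta\big]\to0.$$

These results are proved in Section C. After a small fraction of its terms is removed, the signal is a combination of random parities. Small semidefinite programs treat it like white noise, for which scalar shrinkage is optimal.

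## 4 Conclusion

In both ensembles, a hierarchy makes learning easy for forward selection, while efficient convex penalized least squares gains nothing over scalar shrinkage when the weights are flat.

The error bounds concern squared loss, tree hierarchies and the in-sample error of the convex fit. They do not cover nonconvex steps such as rounding and refitting, or penalties rebuilt from the response. The exponent $c$ is not optimized.

# Supplementary Materials

## A Proof of Proposition 2.1

**Part 1.** Condition on $J$ and let $a$ be a child of $J_{\le t-1}$. The variables $(X_a)_iy_i$ are independent with subexponential norm at most $C$. Their mean is $w_t$ for the correct child and $0$ for the other. By Bernstein's inequality, all $2k$ empirical means are within $\min_t|w_t|/3$ of their expectations, except with probability $4k\exp(-n\min_tw_t^2/C)$. On that event every step is correct. The error of least squares on $S$ is $\gamma P_S\xi$, where $P_S$ projects onto the span of $X_S$.

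**Part 2.** Let $\Phi=\Phi_X(y)=X\beta$, with $\beta$ optimal in (2), and put $\lambda=\gamma\|X^\top\xi\|_\infty$. We have $R_X(f)\le\rho/2$, and Cauchy–Schwarz gives $R_X(\Phi)\ge\rho\|\beta\|_1^2/(2k)$. Comparing the objective at $\Phi$ and at $f$,
$$\tfrac12\|\Phi-f\|^2\le\lambda(\|\beta\|_1+\sqrt k)-\frac{\rho\|\beta\|_1^2}{2k}+\frac\rho2\le\frac{k\lambda^2}{2\rho}+\lambda\sqrt k+\frac\rho2.$$
There are fewer than $2^{k+1}$ columns, so the Gaussian maximal inequality gives $\mathbb E\lambda^2\le Cnk$. Here we condition on $\xi$ in Ensemble I and on $X$ in Ensemble II. Substituting $\rho=k\sqrt n$ completes the proof. $\square$

## B Proof of Theorem 3.1

### B.1 The Lower Bound

Let $m=\lceil64/\delta^2\rceil$ and $L=\lfloor D/m\rfloor>\delta^2D/65-1$. The claim is trivial if $L=0$. Otherwise, among the first $m$ disjoint windows of $L$ levels, some window $(\ell,\ell+L]$ satisfies
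$$\omega^2:=\sum_{\ell<t\le\ell+L}w_t^2\le\delta^2/64.$$
Put $\tau=\tau_{\ell+L}$ and $s=s_{\ell+L}$, so that $s_D\le s\le1$.

**Two coupled instances.** Let $Z$ consist of four independent objects: a Gaussian design $X$, a uniform prefix in $\{0,1\}^\ell$, a vector $\zeta\sim\mathcal N(0,(\tau^2+\gamma^2)I_n)$, and the solver's random seed. Given $Z$, do the following independently for $r=1,2$.

1. Extend the prefix uniformly to a leaf $J^r$.
2. Draw $(Y^r_t)_{t>\ell+L}$ and $\xi^r$ from the law of independent standard Gaussian vectors conditioned on $\sum_{t>\ell+L}w_tY_t^r+\gamma\xi^r=\zeta$.
3. Obtain $X^r$ from $X$ by replacing column $J^r_{\le t}$ with $Y_t^r$ for every $t>\ell+L$.

Set
$$h^r=\sum_{t\le\ell+L}w_tX_{J^r_{\le t}},\qquad g^r=\sum_{t>\ell+L}w_tY^r_t,\qquad f^r=h^r+g^r,\qquad y^r=h^r+\zeta.$$
Each $(X^r,f^r,y^r)$ has the law of Ensemble I. Let $E_r$ be the event in the theorem for instance $r$. Let $\hat v^r$ be the output, set to $0$ if the solver does not halt within $Q$ reads. The instances are i.i.d. given $Z$, so Jensen's inequality gives
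$$\Pr[E_1]^2\le\Pr[E_1\cap E_2].\tag{3}$$

**Merging the instances.** Let $a^r=J^r_{\le\ell+L}$. Given $Z$ and instance 1, the node $a^2$ is uniform on $2^L$ values. So the first $Q$ reads of run 1 include a descendant of $a^2$ with probability at most $Q2^{-L}$. The same holds with the roles exchanged, and $\Pr[a^1=a^2]=2^{-L}$.

Exclude these three events, and let $X'$ be $X$ with both sets of replacements. On $E_1\cap E_2$, run $r$ is unchanged when $X^r$ is replaced by $X'$. Correctness on $X'$ and the Lipschitz property of $\Phi_{X'}$ give
$$\|\hat v^1-\hat v^2\|_n\le\|h^1-h^2\|_n+\delta/4.$$
Given the leaves, $h^1-h^2$ has independent centered Gaussian entries of variance at most $2\omega^2$. Hence $\|h^1-h^2\|_n\le2\omega\le\delta/4$, except with probability $\Pr[\chi^2_n>2n]\le e^{-n/7}$. Outside this event, $E_1\cap E_2$ implies
$$\|(\hat v^2-h^1)-g^1\|_n\le s-\delta/2.\tag{4}$$

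**Bounding the probability of (4).** Condition on $Z$, $J^1$ and instance 2. Then $\hat v^2-h^1$ is fixed, while $g^1$ is Gaussian with covariance $s^2I_n$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Also $\Pr[\chi_n^2\le(1-x)^2n]\le e^{-nx^2}$ for $x\in[0,1]$. Therefore (4) has probability at most $e^{-n\delta^2/4}$.

By (3),
$$\Pr[E_1]^2\le(2Q+1)2^{-L}+e^{-n/7}+e^{-n\delta^2/4},$$
which proves Part 1. $\square$

### B.2 The Upper Bound

Let $\mathcal C=\{\sum_{|a|\le D}\beta_aX_a:\|\beta\|_1\le\sqrt D\}$, let $\Pi$ be the projection onto $\mathcal C$, and put $\kappa=\tau_D^2/(\tau_D^2+\gamma^2)$. Take
$$R_X(v)=\frac{1-\kappa}{2\kappa}\operatorname{dist}(v,\mathcal C)^2,$$
interpreted as the constraint $v\in\mathcal C$ if $\kappa=0$. Then $\Phi_X(y)=\Pi y+\kappa(y-\Pi y)$.

Write $f=h+g$, where $h\in\mathcal C$ is the contribution of the top $D$ levels, and let $\zeta=g+\gamma\xi$. Then
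$$\Phi_X(y)-f=(1-\kappa)(\Pi y-h)+(\kappa\zeta-g),\qquad\mathbb E\|\kappa\zeta-g\|_n^2=s_D^2.$$
The projection inequality gives
$$\|\Pi y-h\|^2\le\langle\zeta,\Pi y-h\rangle\le2\sqrt D\max_{|a|\le D}|\langle\zeta,X_a\rangle|.$$
Since $\zeta$ is independent of these columns, the right side has expectation at most $CD\sqrt n$. Part 2 follows. $\square$

## C Analysis of Random Ensemble II

### C.1 Decomposing the Signal

Let $k$ be large and let $2\le m\le k^{1/4}$ be an integer. Put $B=\lfloor k/m\rfloor$ and $L=\lfloor B/m\rfloor$. Cut the first $mB$ levels into $m$ blocks of length $B$, and call the first $L$ levels of each block *secret*. Let $J^\alpha\in\mathbb F_2^L$ be the secret bits of $J$ in block $\alpha$, and let $J^\circ$ collect all the other bits.

With $t_\alpha=(\alpha-1)B+L$, define
$$\sigma_{i\alpha}=\prod_{t\le t_\alpha}x_{i,t,J_t},\qquad b_{i\alpha}=\sum_{t=t_\alpha+1}^{\alpha B}w_t\prod_{l=t_\alpha+1}^{t}x_{i,l,J_l},\qquad(W\sigma)_i=\sum_{\alpha=1}^mb_{i\alpha}\sigma_{i\alpha}.$$
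The linear map $W$ depends only on $(X,J^\circ)$. Its operator norm is at most $\sqrt B$, because $\sum_\alpha b_{i\alpha}^2\le mB^2/k\le B$. Write $f=W\sigma+e$. We need three facts.

**The remainder is small.** Given $J$, the features along the path are independent uniform signs. The $e_i$ are therefore independent, and each is $k^{-1/2}$ times a sum of at most $mL+m\le2k/m$ independent signs. In particular,
$$\mathbb E\|e\|_n^2\le2/m.\tag{5}$$

**The signs are parities of the secret bits.** Define $a_i^\alpha\in\mathbb F_2^L$ to record, at each secret level $t$ of block $\alpha$, whether $x_{i,t,0}\ne x_{i,t,1}$. These vectors are independent and uniform, and
$$\sigma_{i\alpha}=\epsilon_{i\alpha}\prod_{\alpha'\le\alpha}(-1)^{\langle a_i^{\alpha'},J^{\alpha'}\rangle},\tag{6}$$
where the signs $\epsilon_{i\alpha}$ are explicit functions of $(X,J^\circ)$.

**Independent signs would give a nearly Gaussian vector.** Fix $(X,J^\circ)$. For each $i$, run an independent Brownian motion $\mathcal B$ until it has moved by $\pm|b_{i1}|$, then by a further $\pm|b_{i2}|$, and so on. The total time has the law of $T_i=\sum_\alpha b_{i\alpha}^2\theta_\alpha$. Here the $\theta_\alpha$ are independent exit times from $[-1,1]$, with $\mathbb E\theta_\alpha=1$ and $\mathbb E\theta_\alpha^2=5/3$.

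We have $\mathbb E(\mathcal B_{T_i}-\mathcal B_1)^2=\mathbb E|T_i-1|=:q_i$. This couples a uniform array $\sigma'\in\{\pm1\}^{n\times m}$ with $G\sim\mathcal N(0,I_n)$ so that
$$\mathbb E\big[\|W\sigma'-G\|^2\mid X,J^\circ\big]=\sum_iq_i.\tag{7}$$

Now average over $X$. Given $J^\circ$, the $b_{i\alpha}$ are independent, with $\mathbb Eb_{i\alpha}^4\le3/m^2$ and $\sum_\alpha\mathbb Eb_{i\alpha}^2\in[1-2/m,1]$. So the $q_i$ are independent, lie in $[0,B+1]$, and satisfy
$$\mathbb Eq_i\le2/m+\sqrt{5/m}\le5/\sqrt m.\tag{8}$$

### C.2 Convex Sets of Small Size

In Sections C.2 and C.3, set $m=\lceil k^{a_0}\rceil$ and $\delta=m^{-1/4}$, where $a_0\le1/8$ is a sufficiently small absolute constant. Assume $k\le n\le\exp(m^{1/4})$. Call an event *rare* if its probability is at most $\exp(-c'\sqrt m)$ for large $k$, with $c'>0$ absolute.

**Lemma C.1.** *Let $K=K(X,\xi)\subseteq\mathbb R^n$ be a closed convex set of size at most $\exp(m^{1/4})$. It is rare that $K$ has standard Gaussian measure at least $1/2$ and $\operatorname{dist}(f,K)>16\delta\sqrt n$.*

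*Proof.* Put $r=\lfloor k^{1/4}\rfloor$. Each of the following conditions fails only on a rare event.

1. $\sum_iq_i\le10\delta^2n$. This follows from (8), the multiplicative Chernoff bound and $n\ge mB$.
2. For every $\alpha$, any $r$ of the vectors $a_1^\alpha,\dots,a_n^\alpha$ are linearly independent. The failure probability is at most $m(n+1)^r2^{-L}$, and $L\ge\sqrt k$.
3. $\|e\|_n\le\delta$ and $\|f\|_n\le2$. This follows from Bernstein's inequality.

Fix $(X,J^\circ,\xi)$ satisfying conditions 1 and 2, and suppose $K$ has measure at least $1/2$. The secret bits are still uniform, so by (6) the entries of $\sigma$ are $r$-wise independent uniform signs.

The function $F(z)=\operatorname{dist}(Wz,K)$ on $\mathbb R^{n\times m}$ is convex and $\sqrt B$-Lipschitz. Gaussian concentration gives $\mathbb E\operatorname{dist}(G,K)\le2$. By (7), $\mathbb EF(\sigma')\le5\delta\sqrt n$, so the median of $F(\sigma')$ is at most $10\delta\sqrt n$.

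By Talagrand (1995), a convex $\ell$-Lipschitz function of independent uniform signs exceeds its median by more than $x$ with probability at most $4e^{-x^2/(16\ell^2)}$. Therefore
$$K'=\{z:F(z)\le11\delta\sqrt n\}$$
contains all but a fraction $\varepsilon=4e^{-\sqrt m/16}$ of the cube. Its size exceeds that of $K$ by at most $n+1$.

Apply Lemma D.2 to $K'$ with $\eta=\delta$. The independence it requires is at most $(C_0m)^{C_0}$ for an absolute $C_0$, which is at most $r$ if $a_0$ is small enough. By Markov's inequality, $\operatorname{dist}(e^{-\delta}\sigma,K')\le1$ except with probability $24nm\varepsilon$, and this event is rare. Together with condition 3, we obtain
$$\operatorname{dist}(f,K)\le F(e^{-\delta}\sigma)+\delta\|W\sigma\|+\|e\|\le11\delta\sqrt n+\sqrt B+4\delta\sqrt n\le16\delta\sqrt n.\qquad\square$$

### C.3 Proof of Theorem 3.2

Take $c=a_0/16$, and fix one penalty $R=R_X$ of size $N\le\exp(k^c)$. Let $R^*$ be its convex conjugate, and define
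$$\varphi(y)=\min_v\ \tfrac12\|y-v\|^2+R(v),\qquad\psi(y)=\min_v\ \tfrac12\|y-v\|^2+R^*(v).$$
Both functions are nonnegative and convex. By Moreau (1965), they have $1$-Lipschitz gradients and satisfy
$$\varphi(y)+\psi(y)=\tfrac12\|y\|^2,\qquad\nabla\psi=\Phi_X.\tag{9}$$
By Lemma D.3, both have size at most $N+n+2\le\exp(m^{1/4})$. Below, $G,G'$ are fresh independent standard Gaussian vectors, and $\mathbb E$ averages over them only.

**Step 1: a one-sided comparison.** Let $\Psi\in\{\varphi,\psi\}$, and let $\alpha,\beta$ be deterministic with $|\alpha|,|\beta|\le1+\gamma$. We claim that, outside a rare event,
$$\Psi(\alpha f+\beta\xi)\le\mathbb E\Psi(\alpha G+\beta G')+C\delta n.\tag{10}$$

Smoothness and nonnegativity give $\|\nabla\Psi\|^2\le2\Psi$. Hence $H=\sqrt{2\Psi}$ is $1$-Lipschitz. Put $\mu=\mathbb EH(\alpha G+\beta G')\le C\sqrt n$ and
$$K=\{v:H(\alpha v+\beta\xi)\le\mu+\delta\sqrt n\}.$$
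This is an affine preimage of a sublevel set of $\Psi$, so it is closed and convex with size at most that of $\Psi$.

Gaussian concentration in $(G,\xi)$ and Markov's inequality show that it is rare for $K$ to have Gaussian measure below $1/2$. Lemma C.1 then gives $H(\alpha f+\beta\xi)\le\mu+C\delta\sqrt n$ outside a rare event. Squaring and applying Jensen's inequality to $\mu^2$ proves (10).

**Step 2: combining the two functions.** Put
$$v=\gamma f-\xi,\qquad Y=G+\gamma G',\qquad V=\gamma G-G'.$$
The vectors $Y$ and $V$ are independent, each with covariance $(1+\gamma^2)I_n$. By Bernstein's inequality, outside a rare event, $\|y\|^2$ and $\|v\|^2$ are within $C\delta n$ of $(1+\gamma^2)n$, and $\langle v,f\rangle\ge\gamma n-C\delta n$.

Let $t=\sqrt\delta$. Using convexity, (9), and (10) for both functions,
$$\begin{aligned}
t\langle v,\Phi_X(y)\rangle&\le\psi(y+tv)-\psi(y)\\
&=\psi(y+tv)+\varphi(y)-\tfrac12\|y\|^2\\
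&\le\mathbb E\psi(Y+tV)+\mathbb E\varphi(Y)-\tfrac12\mathbb E\|Y\|^2+C\delta n\\
&=\mathbb E[\psi(Y+tV)-\psi(Y)]+C\delta n\\
&\le\tfrac12t^2(1+\gamma^2)n+C\delta n.
\end{aligned}$$
The last line uses smoothness and $\mathbb E\langle V,\nabla\psi(Y)\rangle=0$. Thus $\langle v,\Phi_X(y)\rangle\le C\sqrt\delta\,n$, and
$$\|f-\Phi_X(y)\|_n\ge\frac{\langle v,f-\Phi_X(y)\rangle}{\sqrt n\,\|v\|}\ge\frac\gamma{\sqrt{1+\gamma^2}}-C\sqrt\delta.$$
For large $k$ we have $C\sqrt\delta\le k^{-c}$. A union bound over the family leaves a failure probability of at most $\exp(k^c-c'\sqrt m)\le\exp(-k^c)$. $\square$

### C.4 Proof of Corollary 3.3

Define $R_X$ by declaring $R_X(v)\le s$ when
$$\begin{pmatrix}K&v\\v^\top&2s/\rho\end{pmatrix}\succeq0\quad\text{for some }K\in\mathcal K_X.$$
This is a penalty of size at most $\exp(k^c)$. For fixed $K$, the minimum of $\frac12\|y-v\|^2+s$ under this constraint is $\frac12y^\top(I+K/\rho)^{-1}y$.

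Under exactness, $\Phi_X(y)$ is therefore the ridge fit on $S$. Comparing its objective with that of the true coefficients gives
$$\|\Phi_X(y)-f\|\le2\gamma\|P_S\xi\|+\sqrt\rho.$$
The right side is $o(\sqrt n)$ in probability, so Theorem 3.2 gives the claim. $\square$

### C.5 Proof of Theorem 3.4

Use Section C.1 with $m$ a large constant, and let $\eta=m^{-3}$. By a hybrid argument, $m$ independent LPN instances of dimension $L$, with $n$ samples each, are jointly indistinguishable from uniform.

Given such instances, use their sample vectors as the $a_i^\alpha$, and draw the rest of $X$, together with $J^\circ$ and $\xi$. Form $\tilde\sigma$ from (6), with the given labels in place of the inner products, and put $\tilde f=W\tilde\sigma$. Define
$$\mathcal E(v)=\|\Phi_X(v+\gamma\xi)-v\|_n,$$
which is $2$-Lipschitz in $\|\cdot\|_n$. Accept if the computed value of $\mathcal E(\tilde f)$ is at most $s_0-\delta/2$. Rounding and approximate evaluation change this value by $o(1)$.

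*LPN labels.* The secrets and $J^\circ$ form a uniform leaf with signal $f$. Each row of $\tilde\sigma$ differs from that of $\sigma$ with probability at most $m\eta$, independently of $X$. Since $\mathbb E(\sum_\alpha|b_{i\alpha}|)^2\le m$, (5) gives
$$\mathbb E\|\tilde f-f\|_n^2\le4/m+8m^2\eta=12/m.$$
So the test accepts with probability at least $\Pr[\mathcal E(f)\le s_0-\delta]-C/(\delta^2m)-o(1)$.

*Uniform labels.* Now $\tilde\sigma$ is uniform. By (7) and (8), $\mathbb E\|\tilde f-G\|_n^2\le5/\sqrt m$ for a standard Gaussian $G$ independent of $(X,\xi)$. Given $X$ and $G+\gamma\xi$, the vector $G$ is Gaussian with covariance $s_0^2I_n$. As in Section B.1, $\mathcal E(G)\ge s_0-\delta/4$ with probability $1-o(1)$. So the test accepts with probability at most $C/(\delta^2\sqrt m)+o(1)$.

The LPN assumption now gives $\limsup_k\Pr[\mathcal E(f)\le s_0-\delta]\le C/(\delta^2\sqrt m)$. Let $m\to\infty$. $\square$

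## D Technical Lemmas

In this section constants are absolute. On the uniform cube $\{\pm1\}^d$, the noise operator $T_s$ multiplies Fourier coefficients of degree $j$ by $e^{-sj}$. Equivalently, $T_sP(z)=\mathbb E[P(z')\mid z]$ for an $e^{-s}$-correlated pair $(z,z')$. For matrix-valued functions, $L^p$ norms are taken of the Frobenius norm.

We use Theorem 5.1 of Mendel & Naor (2014), for real functions and exponent $4/3$. It gives constants $c_1,C_1>0$ such that, if all Fourier coefficients of $g$ of degree below $r$ vanish and $0<s<1$, then
$$\|T_sg\|_{L^{4/3}}\le C_1\exp(-c_1rs^{C_1})\|g\|_{L^{4/3}}.\tag{11}$$

**Lemma D.1.** *Let $P$ map the cube to symmetric $N\times N$ matrices with $0\preceq P\preceq I$, and let $\varepsilon,\eta\in(0,1/2)$. There is a PSD-valued polynomial $S$ of degree at most $(C\log(N/\varepsilon)/\eta)^C$ with $\|T_\eta P-S\|_{L^2}\le\varepsilon$.*

*Proof.* Put $\theta=\varepsilon^2/4$, $\Lambda=\lceil2\log(N/\theta)\rceil$ and $s=\eta/\Lambda^2$. Define the mass $\mu(P)=\mathbb E\operatorname{tr}P$ and the entropy $\mathcal H(P)=-\mathbb E\operatorname{tr}(P\log P)$. Noise preserves the mass, and $0\le\mathcal H(P)\le\mu\log(N/\mu)$ by concavity.

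**Removing one square.** Let $U=P^{1/2}$. The matrix $P'=T_sP-(T_sU)^2$ is a conditional variance, so $0\preceq P'\preceq I$. Moreover,
$$\mu(P')=\mathbb E\|U(z')-T_sU(z)\|_F^2\le\mathbb E\|P(z')^{1/2}-(T_sP(z))^{1/2}\|_F^2\le\mathcal H(T_sP)-\mathcal H(P).\tag{12}$$
The first inequality holds because the conditional mean minimizes squared error. For the second, use $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$. Apply it to each pair of eigenvalues of $P(z')$ and $T_sP(z)$, weight by the squared inner product of the eigenvectors, sum, and average.

**Iterating.** Suppose $\mu(P)>\theta$. One of the $\Lambda$ entropy increments along $P,T_sP,\dots,T_{\Lambda s}P$ is at most $\mu(P)/2$. Applying (12) at that step gives
$$T_{\Lambda s}P=T_{s'}[(T_sU)^2]+P'',$$
with $s'\ge0$, $0\preceq U,P''\preceq I$ and $\mu(P'')\le\mu(P)/2$. Repeat on $P''$, applying only the noise once the mass is at most $\theta$. After $\Lambda$ rounds,
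$$T_\eta P=\sum_{l\le\Lambda}T_{s_l}[(T_sU_l)^2]+P_*,\qquad\|P_*\|_{L^2}^2\le\mu(P_*)\le\theta.$$

**Passing to polynomials.** By (11) and duality, each entry of $T_sU_l$ is within $\kappa=C_1\exp(-c_1rs^{C_1})$ in $L^4$ of a polynomial of degree below $r$. This gives symmetric matrix polynomials $V_l$ with $\|T_sU_l-V_l\|_{L^4}\le N\kappa$. If $N\kappa\le1$, then $\|(T_sU_l)^2-V_l^2\|_{L^2}\le3N\kappa$.

Choose the least $r$ with $3\Lambda N\kappa\le\varepsilon/2$. Then $S=\sum_lT_{s_l}(V_l^2)$ has the required properties. $\square$

**Lemma D.2.** *Let $\varepsilon,\eta\in(0,1/2)$. Suppose $K\subseteq\mathbb R^d$ has size at most $N$ and contains at least a fraction $1-\varepsilon$ of the cube. If the entries of $\sigma$ are $r$-wise independent uniform signs with $r\ge(C\log(N/\varepsilon)/\eta)^C$, then*
$$\mathbb E\operatorname{dist}(e^{-\eta}\sigma,K)^2\le24\,d\,\varepsilon.$$

*Proof.* Write $K=\pi\{p\in\mathcal A:\mathcal M(p)\succeq0\}$. Choose a feasible lift $p(z)$ of each cube point $z\in K$, and let $\bar p$ be their average. The range of $\mathcal M(\bar p)$ contains the range of every $\mathcal M(p(z))$. Working on the affine hull of these lifts, we may restrict to that range and change basis so that $\mathcal M(\bar p)=I$.

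By Markov's inequality, $\operatorname{tr}\mathcal M(p(z))>N/\varepsilon$ on at most a fraction $\varepsilon$ of the cube. At those points, and at cube points outside $K$, set $p(z)=\bar p$. Now $P=\mathcal M(p)$ satisfies $0\preceq P\preceq(N/\varepsilon)I$, and $\mathbb E\|\pi p(z)-z\|^2\le8d\varepsilon$.

Lemma D.1, after rescaling, gives a PSD polynomial $S$ of degree at most $r_0=\lfloor r/2\rfloor$ with $\|T_\eta P-S\|_{L^2}\le\varepsilon$. Let $q$ be the truncation of $T_\eta p$ to degree $r_0$. This operation is linear and fixes constants. So $q$ takes values in the affine hull of the lifts, and $\mathcal M(q)$ is the truncation of $T_\eta P$.

Put $\beta(z)=\|\mathcal M(q(z))-S(z)\|_F$. Noise and truncation contract $L^2$, so
$$\mathbb E\beta(z)^2\le\varepsilon^2,\qquad\mathbb E\|\pi q(z)-e^{-\eta}z\|^2\le8d\varepsilon.$$
Both integrands are polynomials of degree at most $r$. The same bounds therefore hold for $z=\sigma$.

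Finally, $\mathcal M(q)+\beta I\succeq0$, so $(q+\beta\bar p)/(1+\beta)$ is feasible. Hence
$$\operatorname{dist}(e^{-\eta}z,K)\le\|\pi q(z)-e^{-\eta}z\|+2\sqrt d\,\beta(z).$$
Squaring and averaging gives $16d\varepsilon+8d\varepsilon^2\le24d\varepsilon$. $\square$

**Lemma D.3.** *If a penalty $R$ on $\mathbb R^n$ has size at most $N$, then the functions $\varphi,\psi$ of Section C.3 have size at most $N+n+2$.*

*Proof.* Restrict the representation of the epigraph of $R$ to the affine hull of its feasible set. Restrict its matrices to their range at a relative interior point. The representation is then strictly feasible, and
$$R^*(y)=\sup\Big\{\ell_0(y)+\sum_j\theta_j\ell_j(y):\ M_0+\sum_j\theta_jM_j\succeq0\Big\},$$
with each $\ell_j$ affine in $y$. By strong duality, $R^*(y)\le s$ if and only if some $Z\succeq0$ satisfies $\langle M_j,Z\rangle=-\ell_j(y)$ for all $j\ge1$ and $\ell_0(y)+\langle M_0,Z\rangle\le s$. So $R^*$ has size at most $N+1$.

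Passing from $R$ to $\varphi$, or from $R^*$ to $\psi$, adds one constraint of the form $\|y-v\|^2\le2(s-s')$. This is a linear matrix inequality of order $n+1$. $\square$
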